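# Differentiable Solutions of the Isotone Optimization Problem

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let $Q=[0,1]^d$ carry the coordinatewise order. Denote by $\mathscr C$ the space of continuous real functions on $Q$, with the uniform norm $\|\cdot\|$, and by $\mathscr M$ the cone of isotone functions on $Q$. For $f,w\in\mathscr C$ with $w>0$, the isotone optimization problem asks for $g\in\mathscr M$ with

$$\|w(f-g)\|=\theta(f):=\inf_{h\in\mathscr M}\|w(f-h)\|. \tag{1.1}$$

Write $h^\uparrow(x)=\sup_{z\le x}h(z)$ and $h^\downarrow(x)=\inf_{z\ge x}h(z)$. Ubhaya [9] showed that the functions

$$\underline g=(f-\theta/w)^\uparrow,\qquad \bar g=(f+\theta/w)^\downarrow \tag{1.2}$$

satisfy $\underline g\le\bar g$, and that the solutions of (1.1) are exactly the isotone functions between them.

When $w=1$, a *selection* is a map $S$ which assigns a solution $Sf$ to each $f\in\mathscr C$. It is *$L$-Lipschitz* if $\|Sf_1-Sf_2\|\le L\|f_1-f_2\|$, and *norm reducing* if this holds with $L=1$. Section 3 of [10] proves that $f^0=(f^\uparrow+f^\downarrow)/2$ is a norm reducing selection. Section 4 of the same paper studies the differentiability of $\underline g$ and $\bar g$ on an interval. All three solutions have corners, even for $f(x)=(x-1/3)^2$.

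These two sections suggest a question. *How smooth can a solution be made when $f$ is smooth, and how much of the norm reducing property must be given up?*

In Section 2 we prove that data of class $C^1$ have a solution of class $C^1$ on the closed cube. The modulus of continuity of the gradient is preserved, up to and including $C^{1,1}$. In Section 3 we show that this is the limit when $d\ge2$: a certain cubic polynomial has no twice differentiable solution. Sections 4 and 5 treat $w=1$. Among the selections which take every polynomial into $C^1(Q)$, the least Lipschitz constant is

$$1\quad\text{if } d=1,\qquad\qquad 2\quad\text{if } d\ge2, \tag{1.3}$$

and it is attained in both cases.

On an interval, a continuous $f\notin\mathscr M$ has an infinitely differentiable solution [9], so the obstruction in Section 3 belongs to several variables. Lipschitz selections without a differentiability requirement were studied further in [11]. Continuity of the least squares solution in several variables is treated in [8], and monotone interpolation with controlled second derivative in one variable in [5].

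The results closest to Section 2 are Ilmanen's lemma [4], on inserting a $C^{1,1}$ function between a semiconvex and a semiconcave function, and its later versions [1, 3, 6, 7]. Kryštof allows a general modulus, on the whole space or locally [6], and globally on an interval [7]. These results impose no order constraint.

On all of $\mathbb R^d$, and for the linear modulus, an isotone version is implicit in Bernard's proof [1], because Lasry–Lions regularization preserves order and commutes with translations. The cube cannot be reduced to this case by extension. For example, $y(2-x)$ is isotone on $[-1,1]\times[-1,0]$ but has no differentiable isotone extension across $y=0$. Much of Section 2 therefore concerns the boundary.

Throughout, $|\cdot|$ is the Euclidean norm. The letter $C$ and the constants implied by $O(\cdot)$ depend only on $d$ unless otherwise indicated.

## 2. Existence of Solutions with the Smoothness of the Data

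A *modulus* is a continuous, concave, strictly increasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(1)=1$. The space $C^{1,\omega}$ consists of those $h\in C^1(Q)$ for which

$$\|h\|_{1,\omega}=\|h\|+\|\nabla h\|+\sup_{x\ne y}\frac{|\nabla h(x)-\nabla h(y)|}{\omega(|x-y|)}<\infty .$$

When $\omega(r)=r^\alpha$ we write $C^{1,\alpha}$ and $\|\cdot\|_{1,\alpha}$.

**Theorem 1.** *Let $\omega$ be a modulus, and let $f,w\in C^{1,\omega}$ with $w>0$. Then (1.1) has a solution $g\in C^{1,\omega}$ with*

$$\|g\|_{1,\omega}\le C\big(\|f\|_{1,\omega}+\theta(f)\,\|1/w\|_{1,\omega}\big).$$

*Remarks.* (i) Any two functions in $C^1(Q)$ lie in a common $C^{1,\omega}$. Hence $C^1$ data have a $C^1$ solution.

(ii) The proof gives an isotone form of Ilmanen's lemma, valid up to the boundary and for every modulus. It is stated as (I$_d$) below.

*Proof of Theorem 1.* Put $\varphi(r)=r\omega(r)$. The function $\omega$ is subadditive, $\omega(r)/r$ is nonincreasing, $\varphi$ is superadditive, and $\varphi(cr)\le c^2\varphi(r)$ for $c\ge1$.

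Let $\mathscr S(K)$ be the class of suprema of nonempty families of functions with $\|h\|_{1,\omega}\le K$. Each $u\in\mathscr S(K)$ is $K$-Lipschitz. At every $x\in Q$ it has a *support*, that is, an affine function $\ell$ with

$$\ell(x)=u(x),\qquad |\nabla\ell|\le K,\qquad u(y)\ge\ell(y)-K\varphi(|y-x|)\quad(y\in Q). \tag{2.1}$$

One obtains $\ell$ as a limit of Taylor polynomials of members of the family. Consequently, if a probability measure $\mu$ on $Q$ has barycenter $x$ and is carried by the closed ball $B(x,r)$, then

$$u(x)\le\int u\,d\mu+K\varphi(r). \tag{2.2}$$

The reversed inequalities hold for $v$ when $-v\in\mathscr S(K)$.

Call $(u,v)$ a *$K$-pair* if $u,v\in\mathscr M$, $u\le v$ and $u,-v\in\mathscr S(K)$. We shall prove:

> (I$_d$) *For every $K$-pair $(u,v)$ on $[0,1]^d$ there is $g\in\mathscr M$ with $u\le g\le v$ and $\|g\|_{1,\omega}\le CK$.*

We have $h^\uparrow(x)=\sup_{t\in Q}h(t_1x_1,\dots,t_dx_d)$, and there is a similar formula for $h^\downarrow$. Therefore

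$$h^\uparrow,\ -h^\downarrow\in\mathscr S(\|h\|_{1,\omega}). \tag{2.3}$$

Thus (I$_d$), applied to (1.2), gives the theorem. The first of three lemmas settles the case in which $u$ and $v$ are tangent along the boundary. Let $D(x)=\operatorname{dist}(x,\partial Q)$.

**Lemma 1.** *The conclusion of (I$_d$) holds for every $1$-pair with $v-u\le\varphi(D)$.*

*Proof.* Fix a smooth even probability density $\rho$ supported in the unit ball, and put $h_r(x)=\int h(x+rz)\rho(z)\,dz$. At interior points where $u$ is differentiable, (2.1) gives

$$(\nabla u(y)-\nabla u(y'))\cdot(y-y')\ge-2\varphi(|y-y'|).$$

Pairing $z$ with $-z$ in the integral, and treating $v$ in the same way, we obtain

$$\partial_ru_r(x)\ge-2\omega(r),\qquad \partial_rv_r(x)\le2\omega(r)\qquad(0<r<D(x)).$$

Let $\psi(r)=\int\varphi(rs)\chi(s)\,ds$, where $\chi$ is a fixed smooth probability density supported in $(1,2)$. Then $\psi$ is smooth for $r>0$, and

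$$\varphi\le\psi\le4\varphi,\qquad \omega\le\psi'\le C\omega,\qquad |\psi''(r)|\le C\omega(r)/r .$$

Define $U(x,r)=u_r(x)+10\psi(r)$ and $V(x,r)=v_r(x)-10\psi(r)$. By (2.2) and the preceding bounds,

$$U\ge u,\quad V\le v,\quad \partial_rU\ge8\omega(r),\quad \partial_rV\le-8\omega(r),\quad V-U\le v-u-18\varphi(r). \tag{2.4}$$

Let $N=\{u=v\}$, a closed set containing $\partial Q$. If $x\notin N$, then $V-U$ is positive for small $r$ and negative at $r=D(x)/4$. It therefore has a unique zero $r(x)\in(0,D(x)/4)$, which depends smoothly on $x$. Put

$$g(x)=U(x,r(x))=V(x,r(x)).$$

On $N$ put $r=0$ and $g=u$. By (2.4), $u\le g\le v$ and $18\varphi(r)\le v-u$. Hence $g$ and $r$ are continuous on $Q$.

Fix $x\notin N$ and write $r=r(x)$. Since $v_r(x)-u_r(x)=20\psi(r)$, some $x'\in B(x,r)$ has $(v-u)(x')\le80\varphi(r)$. Let $\ell,\ell'$ be supports of $u,v$ at $x'$. On the ball $B(x',2r)\subset Q$,

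$$\ell-4\varphi(r)\le u\le v\le\ell'+4\varphi(r).$$

The affine function $\ell'-\ell$ is at least $-8\varphi(r)$ on this ball and at most $80\varphi(r)$ at its center. It follows that $\ell'-\ell$, $u-\ell$ and $v-\ell$ are all $O(\varphi(r))$ on $B(x,r)$.

Differentiating the convolution kernel now shows that the derivatives of $U-\ell$ and $V-\ell$ of order $k=1,2$ at $(x,r)$ are $O(\varphi(r)/r^k)$. Implicit differentiation and (2.4) give

$$\nabla r=O(1),\quad \nabla^2r=O(1/r),\quad \nabla g-\nabla\ell=O(\omega(r)),\quad \nabla^2g=O(\omega(r)/r). \tag{2.5}$$

In particular, $r$ is $C$-Lipschitz on $Q$.

We claim that, for interior $x$ and all $y\in Q$,

$$|g(y)-g(x)-\nabla g(x)\cdot(y-x)|\le C\varphi(|y-x|). \tag{2.6}$$

Suppose first that $x\notin N$. If $|y-x|\le cr(x)$ with a small $c=c(d)$, the Hessian bound in (2.5) gives (2.6). For the remaining $y$ we use

$$\ell(y)-\varphi(|y-x'|)\le g(y)\le\ell'(y)+\varphi(|y-x'|).$$

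Here $|y-x'|\le C|y-x|$, and both $\ell(y)$ and $\ell'(y)$ differ from the Taylor polynomial in (2.6) by $O(|y-x|\,\omega(r))$. This again gives (2.6). If instead $x\in N$ is interior, the supports of $u$ and $v$ at $x$ must coincide. Then (2.6) follows from (2.1), and $\nabla g(x)=\nabla u(x)$.

For interior points $x,y$ at distance $s$, the two Taylor polynomials differ by $O(\varphi(s))$ on $Q\cap B(x,s)$, by (2.6). This set contains a cube of side $s/\sqrt d$, so $|\nabla g(x)-\nabla g(y)|\le C\omega(s)$. Thus $\nabla g$ extends continuously to $Q$, and $\|g\|_{1,\omega}\le C$.

Finally, off $N$ we have

$$\nabla g=\frac{|\partial_rV|\,\nabla u_r+\partial_rU\,\nabla v_r}{|\partial_rV|+\partial_rU}\ge0$$

coordinatewise, while $\nabla g=\nabla u\ge0$ at interior points of $Q$ that lie in $N$. Hence $g\in\mathscr M$. ∎

To make a pair tangent along a facet, we must choose a normal derivative there. It has to be nearly isotone wherever the boundary values are nearly constant. The next lemma controls the way in which such constraints propagate.

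Let $E=[0,1]^m$, and let $b$ be isotone on $E$ with $\|b\|_{1,\omega}\le1$. We allow two kinds of steps from $x$ to $x'$ in $E$. A *free step* costs $|x-x'|$. An *ascending step* requires $x\le x'$ and costs $\varphi^{-1}(b(x')-b(x))$. Let $\Delta(x,x')$ be the infimum of the total costs of finite chains of steps from $x$ to $x'$. It satisfies the triangle inequality, but need not be symmetric.

**Lemma 2.** *Suppose $\Delta(x,x')<\delta\le1/6$. Then there are $p\le q$ in $E$ such that*

$$|p-x|+|q-x'|\le C\delta,\qquad b(q)-b(p)\le C\varphi(\delta),$$

*and such that $(6x-p)/5$ and $(6x'-q)/5$ belong to $E$.*

*Proof.* The case $m=0$ is trivial. Otherwise choose $\eta\in[6\delta,12\delta]$ with $1/\eta$ an integer. Let $\Lambda_k$ be the piecewise linear hat function at the node $k\eta$, and let $\tilde b$ be the piecewise multilinear interpolant of $b$ on the grid of mesh $\eta$. Then $\tilde b$ is isotone. The difference $\tilde b-b$ is $C\omega(\delta)$-Lipschitz and is bounded by $C\varphi(\delta)$.

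Join the points of a chain of cost less than $\delta$ by segments, obtaining a path $\gamma:[0,1]\to E$. The free steps have total length less than $\delta$. By superadditivity, the increments of $b$ on the ascending steps add up to at most $\varphi(\delta)$. The increments of $\tilde b-b$ add up to $O(\varphi(\delta))$, both over all steps and over the free steps. Therefore

$$\text{the increments of }\tilde b\text{ on the ascending steps add up to at most }C\varphi(\delta). \tag{2.7}$$

Let $s(t)$ be the path in $\mathbb R^m$ which starts at $x$, has velocity $\gamma'$ during ascending steps, and rests during free steps. Its coordinates are nondecreasing, and $|s-\gamma|<\eta/6$. Let $\pi:\mathbb R\to\mathbb R$ equal $k\eta$ on each interval $[k\eta-\eta/3,k\eta+\eta/3]$ and be linear, with slope $3$, between these intervals. Then $\sigma_i=\pi(s_i)$ defines a nondecreasing path $\sigma$ in $E$ with $|\sigma-\gamma|\le C\delta$. Moreover,

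$$\Lambda_k(\sigma_i)\le6\Lambda_k(\gamma_i)\qquad\text{for all }k,i. \tag{2.8}$$

Indeed, if $|s_i-k\eta|\le\eta/3$, then $\sigma_i=k\eta$ and $\Lambda_k(\gamma_i)\ge1/2$. Otherwise $s_i$ lies in the middle third of a grid interval. In that case $\sigma_i$ and $\gamma_i$ are interior to the same interval, and both of its hat functions are at least $1/6$ at $\gamma_i$.

When $y_i$ ranges over one open grid interval, $\partial_i\tilde b(y)$ is a fixed nonnegative combination of products $\prod_{j\ne i}\Lambda_{k_j}(y_j)$. Hence, wherever $\sigma_i'\neq0$,

$$\sigma_i'\,\partial_i\tilde b(\sigma)\le3\cdot6^{m-1}\,\gamma_i'\,\partial_i\tilde b(\gamma).$$

Sum over $i$ and integrate over the ascending steps. With $p=\sigma(0)$ and $q=\sigma(1)$, (2.7) gives $\tilde b(q)-\tilde b(p)\le C\varphi(\delta)$, and the same bound follows for $b$.

Finally, multiply (2.8) by $k\eta$, or by $1-k\eta$, and sum over $k$. This gives $\sigma_i\le6\gamma_i$ and $1-\sigma_i\le6(1-\gamma_i)$, so $(6\gamma-\sigma)/5\in E$. ∎

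**Lemma 3.** *Assume (I$_{d-1}$), and fix a facet of $Q$. For every $1$-pair $(u,v)$ there is a $C$-pair $(u',v')$ with $u\le u'\le v'\le v$ and $v'-u'\le C\varphi(y)$, where $y$ is the distance to the facet.*

*Proof.* We may permute the coordinates, and we may replace $(u,v)$ by $(-v(\mathbf 1-\cdot),-u(\mathbf 1-\cdot))$. We therefore write points as $(x,y)\in E\times[0,1]$, with $E=[0,1]^{d-1}$, and take the facet to be $y=0$.

By (I$_{d-1}$) there is an isotone $b$ between $u(\cdot,0)$ and $v(\cdot,0)$ with $\|b\|_{1,\omega}\le C$. The functions $\max(u,b(x))$ and $\min(v,b(x)+y)$ form a $C$-pair between $u$ and $v$. Passing to this pair and dividing by a constant, we may assume that $(u,v)$ is a $1$-pair, that $\|b\|_{1,\omega}\le1$, and that

$$0\le\tilde u:=u-b\le\tilde v:=v-b\le y.$$

Note that $\tilde u,-\tilde v\in\mathscr S(2)$.

We claim that there is $A=A(d)\ge1$ such that, for $x,x'\in E$ and $y,y'\in(0,1]$,

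$$\frac{\tilde u(x,y)}{y}-\frac{\tilde v(x',y')}{y'}\le A\big(\omega(y)+\omega(y')+\omega(\Delta(x,x'))\big). \tag{2.9}$$

It suffices to bound the left side by $C\omega(\delta)$ whenever $\delta>\max(y,y',\Delta(x,x'))$. If $\delta>1/6$, the left side is at most $1\le6\omega(\delta)$.

Let $\delta\le1/6$, and take $p,q$ from Lemma 2. By the mean value theorem, a function with $\|h\|_{1,\omega}\le2$ satisfies

$$h(x,y)\le(1-y/\delta)h(x,0)+(y/\delta)h(x,\delta)+2y\,\omega(\delta).$$

This inequality passes to suprema, and so to $\tilde u$. Also

$$(x,\delta)=\tfrac16(p,6\delta)+\tfrac56\big((6x-p)/5,\,0\big).$$

Using (2.2), and arguing in the same way for $\tilde v$, we get

$$\frac{\tilde u(x,y)}y\le\frac{\tilde u(p,6\delta)}{6\delta}+C\omega(\delta),\qquad \frac{\tilde v(x',y')}{y'}\ge\frac{\tilde v(q,6\delta)}{6\delta}-C\omega(\delta).$$

Since $u(p,6\delta)\le v(q,6\delta)$, we have $\tilde u(p,6\delta)-\tilde v(q,6\delta)\le b(q)-b(p)\le C\varphi(\delta)$. This proves (2.9).

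We define the normal derivative by a formula of McShane's type:

$$a(x)=\sup_{z\in E,\ 0<y\le1}\Big(\frac{\tilde u(z,y)}y-A\omega(y)-A\omega(\Delta(z,x))\Big).$$

Then $0\le a\le1$ and $a(x)-a(x')\le A\omega(\Delta(x,x'))$. In particular, $|a(x)-a(x')|\le A\omega(|x-x'|)$. By (2.9), the function $H_0(x,y)=b(x)+ya(x)$ satisfies

$$u-A\varphi(y)\le H_0\le v+A\varphi(y). \tag{2.10}$$

If $x\le x'$ and $\varphi(s)=b(x')-b(x)$, then

$$y(a(x)-a(x'))\le Ay\,\omega(s)\le\varphi(s)+\varphi(Ay).$$

Since $a\ge0$, it follows that

$$H_0(x,y)\le H_0(x',y')+A^2\varphi(y)\qquad\text{whenever }(x,y)\le(x',y'). \tag{2.11}$$

Extend $a$ to $\mathbb R^{d-1}$ by the nearest point projection, and let $a_y$ be its mollification at scale $y$, with $a_0=a$. Put $H(x,y)=b(x)+ya_y(x)$, so that $|H-H_0|\le A\varphi(y)$. The derivatives of $a_y(x)$ of order $k=1,2$ in $(x,y)$ are $O(\omega(y)/y^k)$. Thus

$$\nabla(ya_y)=(0,a(x))+O(\omega(y)),\qquad \nabla^2(ya_y)=O(\omega(y)/y).$$

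Use the first estimate for two points whose distance is at least half the larger of their heights, and the second for other pairs. This gives $\|H\|_{1,\omega}\le C$.

Now let $H^\pm=H\pm4A^2\int_0^y\omega$. The integral lies between $\varphi(y)/2$ and $\varphi(y)$, so

$$H^-\le H_0-A^2\varphi(y),\qquad H^+\ge H_0+A^2\varphi(y).$$

By (2.10) and (2.11) we have $H^-\le v$, $u\le H^+$, and $H^-(\xi)\le H^+(\xi')$ whenever $\xi\le\xi'$. In view of (2.3),

$$u'=\max\big(u,(H^-)^\uparrow\big),\qquad v'=\min\big(v,(H^+)^\downarrow\big)$$

form a $C$-pair between $u$ and $v$. Finally, $v'-u'\le H^+-H^-\le8A^2\varphi(y)$. ∎

We can now prove (I$_d$) by induction, the case $d=0$ being trivial. Normalize $K=1$ and apply Lemma 3, with rescaling, to the $2d$ facets in turn. Each application narrows the pair, so the estimates at the earlier facets persist. The result is a $C$-pair whose gap is at most $C\varphi(D)$. After division by $C$, Lemma 1 applies. This proves Theorem 1. ∎

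## 3. Failure of Second Order Differentiability

In this section $w=1$. It is convenient to rescale the cube to $[-1,1]^d$ and to call the first two coordinates $x$ and $y$.

**Theorem 2.** *Let $d\ge2$ and*

$$f=2x^3-6x+6y(1-x^2)+3xy^2 .$$

*Then every solution $g$ of (1.1) satisfies*

$$\big|\,g-3y|y|\,\big|\le|y|^3\qquad\text{for }|y|\le1-|x|. \tag{3.1}$$

*In particular, $\partial^2g/\partial y^2$ exists at no point with $y=0$ and $|x|<1$.*

*Remark.* The failure occurs at interior points. Thus for $d\ge2$ the class $C^{1,1}$ in Theorem 1 cannot be improved to $C^2$, even locally and for polynomial data.

*Proof.* The remaining coordinates are held fixed throughout. With $t=1+x$ we have the identities

$$f-3y^2-4=-(6-3t)(t-y)^2-t^3, \tag{3.2}$$

$$f-3y^2+4=(1-x)\big[2(1-x)(x+2)+6y(1+x)-3y^2\big]. \tag{3.3}$$

Let $0\le y\le1$. The right side of (3.2) is nonpositive. The bracket in (3.3) is concave in $x$ and nonnegative at $x=\pm1$, so it is nonnegative throughout. Since $f(-x,-y)=-f(x,y)$, we conclude that $\|f-3y|y|\|\le4$. On the other hand, $f(-1,0)-f(1,0)=8$. Hence $\theta(f)=4$.

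Let $g$ be any solution, and let $0\le y\le1-|x|$. Then $y-1\le x\le1$, and (3.2) and (3.3) give

$$3y^2-y^3=f(y-1,y)-4\le g(x,y)\le f(1,y)+4=3y^2 .$$

The case $y\le0$ follows by symmetry. By (3.1), $g$ has no second order Taylor expansion in $y$ at $y=0$. ∎

## 4. Lipschitz Constants of Selections with Differentiable Values

From now on $w=1$.

**Theorem 3.**

(i) *For every $d$ there is a $2$-Lipschitz selection $S:\mathscr C\to\mathscr C$ such that, for every $\alpha\in(0,1)$ and every $f\in C^{1,\alpha}$,*

$$Sf\in C^{1,\alpha}\quad\text{and}\quad\|Sf\|_{1,\alpha}\le C(d,\alpha)\|f\|_{1,\alpha}.$$

(ii) *Let $d\ge2$ and $f=-(x_1-x_2)^2$. If $S$ is an $L$-Lipschitz selection with $L<2$, then $Sf$ is not differentiable at the vertex $0$.*

(iii) *Let $d\ge2$, and use the coordinates of Section 3. Every norm reducing selection takes $f=y(2-x)$ to the function $2y-x\min(y,0)$.*

*Remarks.* Parts (i) and (ii) give (1.3) for $d\ge2$. If differentiability is required only in the open cube, (iii) shows that the constant $1$ is still impossible, but we do not determine the infimum of the admissible constants. The selection in (i) is not claimed to preserve the endpoint classes $C^1$ and $C^{1,1}$ covered by Theorem 1.

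*Proof.* (i) We alternate truncation with smoothing on finer and finer scales. An iteration of this kind is used in [12] for nonexpansive insertion of continuous functions. Here the smoothing must also preserve isotonicity and control second derivatives up to the boundary.

Extend $h\in C[0,1]$ by $h(-s)=2h(0)-h(s)$ and $h(1+s)=2h(1)-h(1-s)$. For $\delta\le1/2$, let $A_\delta h(s)$ be the mean of the extension over $[s-\delta,s+\delta]$. For $s<\delta$,

$$A_\delta h(s)=\Big(1-\frac s\delta\Big)h(0)+\frac1{2\delta}\int_{\delta-s}^{\delta+s}h,$$

and there is a similar formula near $1$. Thus $A_\delta$ is a positive operator. It fixes affine functions and preserves monotonicity. For $h\in C^2$, the derivative $(A_\delta h)'$ is a mean of the even extension of $h'$, and $(A_\delta h)''$ is a mean of the odd extension of $h''$. For continuous $h$, the function $A_\delta^2h$ is of class $C^2$, and its derivative of order $j\le2$ is $O(\delta^{-j}\|h\|)$.

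Let $\delta_k=2^{-k}$. For $k\ge1$, let $T_k$ apply $A_{\delta_k}^2$ in each variable. Then $T_k$ preserves isotonicity, and $T_kh(x)$ is the integral of $h$ against a probability measure with barycenter $x$ carried by $B(x,C\delta_k)$. Writing $[h]=\max_{i,j}\|\partial_i\partial_jh\|$, we have

$$[T_kh]\le[h]\quad(h\in C^2),\qquad [T_kh]\le C\delta_k^{-2}\|h\|\quad(h\in\mathscr C). \tag{4.1}$$

Given $f\in\mathscr C$, put $Ph=\min(\bar g,\max(\underline g,h))$ and define

$$g_0\equiv f(0),\qquad g_{k+1}=T_{k+1}Pg_k .$$

Each $g_k$ is isotone and of class $C^2$. Since $\theta$ is a $1$-Lipschitz function of $f$, both $\underline g$ and $\bar g$ are $2$-Lipschitz functions of $f$. By induction, so is every $g_k$.

Suppose $\|f\|_{1,\alpha}=K$, and let constants now depend on $\alpha$ as well. By (2.3), $(\underline g,\bar g)$ is a $2K$-pair. By (2.2),

$$\underline g-CK\delta_k^{1+\alpha}\le g_k\le\bar g+CK\delta_k^{1+\alpha}, \tag{4.2}$$

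the case $k=0$ being clear. So $e_k=Pg_k-g_k$ has norm $O(K\delta_k^{1+\alpha})$. From $g_{k+1}=T_{k+1}g_k+T_{k+1}e_k$ and (4.1) we get $[g_{k+1}]\le[g_k]+CK\delta_k^{\alpha-1}$. As $\alpha<1$, it follows that

$$[g_k]\le CK\delta_k^{\alpha-1},\qquad \|g_{k+1}-g_k\|\le C\delta_k^2[g_k]+\|e_k\|\le CK\delta_k^{1+\alpha}.$$

Taylor's formula on coordinate segments of length $\delta_k/2$ now gives $\|\nabla(g_{k+1}-g_k)\|\le CK\delta_k^\alpha$. Thus $g_k$ converges in $C^1(Q)$ to a function $Sf$, which is a solution by (4.2). As in Bernstein's inverse theorem,

$$|\nabla Sf(x)-\nabla Sf(y)|\le CK\sum_k\min\big(\delta_k^\alpha,\ |x-y|\,\delta_k^{\alpha-1}\big)\le CK|x-y|^\alpha .$$

The maps $f\mapsto g_k$ do not depend on $\alpha$, are $2$-Lipschitz, and converge on a dense subset of $\mathscr C$. They therefore converge on all of $\mathscr C$ to a $2$-Lipschitz map, which is a selection by continuity.

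(ii) We first show that every $L$-Lipschitz selection satisfies, for all $f\in\mathscr C$ and $x\in Q$,

$$Sf(x)\ge f(x)-\theta+(2-L)(\theta-\tau),\qquad \tau=\tfrac12\big(f(x)-f^\downarrow(x)\big), \tag{4.3}$$

where $\theta=\theta(f)$. Fix $x$, put $\eta=\theta-\tau$, and let

$$h=\min(f,\ f^\downarrow+2\tau)+\eta\in\mathscr C.$$

Since $f-f^\downarrow\le2\theta$, we have $\eta\ge0$ and $\|h-f\|\le\eta$. The function $h$ lies within $\tau$ of the isotone function $f^\downarrow+\eta+\tau$, so $\theta(h)\le\tau$. Also $h(x)=f(x)+\eta$. Therefore

$$Sf(x)\ge Sh(x)-L\eta\ge f(x)+\eta-\tau-L\eta,$$

which is (4.3).

Now take $f=-(x_1-x_2)^2$. Its range is $[-1,0]$, and $f(0)=0$, while $f=-1$ at the first two unit vectors. Hence $\theta=1/2$, and every solution equals $-1/2$ on the edges joining $0$ to these vectors. At $x=(t,t,0,\dots,0)$ we have $f(x)=0$ and $f^\downarrow(x)=-(1-t)^2$. So (4.3) gives

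$$Sf(t,t,0,\dots,0)\ge-\tfrac12+(2-L)(t-t^2/2).$$

The first two partial derivatives of $Sf$ vanish at $0$. Hence $Sf$ is not differentiable there when $L<2$.

(iii) For $L=1$, (4.3) and its mirror image read

$$\tfrac12(f+f^\downarrow)\le Sf\le\tfrac12(f+f^\uparrow).$$

Let $f=y(2-x)$. For $y\le0$ we have $f^\downarrow=f=f^\uparrow$, so $Sf=f$. For $y\ge0$ we have $f^\downarrow=y$ and $f^\uparrow=3y$, so

$$2y\le Sf(-1,y)\le Sf(x,y)\le Sf(1,y)\le2y .$$

This proves Theorem 3. ∎

## 5. A Norm Reducing Selection with Differentiable Values on an Interval

**Theorem 4.** *Let $d=1$. There is a norm reducing selection $S:\mathscr C\to\mathscr C$ which maps $C^1[0,1]$ into itself. For $f\in C^1[0,1]$ it satisfies*

$$0\le(Sf)'\le\max(f',0).$$

*Remarks.* (i) Every selection fixes the continuous isotone functions, so no constant below $1$ is possible. Theorem 4 thus completes (1.3).

(ii) The construction lets $f$ move continuously towards $f^0$. The corners of $f^0$ lie at the ends of the descent intervals of [10], and they are smoothed out if these ends move. Some ends may stay at rest for a while, so we apply the construction twice. The flow associated with a nonexpansive map is a classical tool; see [2, Chap. I].

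*Proof of Theorem 4.* Call a norm reducing selection $R:\mathscr C\to\mathscr C$ *admissible* if there is a Borel function $\lambda:\mathscr C\times[0,1]\to[0,1]$, its *density*, with the following property. For every Lipschitz $h$, the function $Rh$ is Lipschitz and $(Rh)'=\lambda(h,\cdot)h'$ a.e.

The selection $R_0h=h^0$ is norm reducing by [10, Theorem 2]. Each of $h^\uparrow$ and $h^\downarrow$ is locally constant where it differs from $h$. Hence $R_0$ is admissible, with density

$$\lambda_0(h,\cdot)=\tfrac12\big(\mathbf 1_{\{h=h^\uparrow\}}+\mathbf 1_{\{h=h^\downarrow\}}\big).$$

The *$R$-trajectory* of $h$ is the solution in $\mathscr C$ of

$$F_t=h+\int_0^tRF_s\,ds,\qquad t\ge0 .$$

Since $R$ is Lipschitz, it exists, is unique, and is continuous in $(h,t)$.

**Lemma 4.** *Let $R$ be admissible with density $\lambda$, and let $F$ be the $R$-trajectory of $h$. Then $F_t-F_s\in\mathscr M$ for $t\ge s$, and $\theta(F_t)\le\theta(h)$. If $h$ is Lipschitz, then so is $F_t$, and*

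$$F_t'(x)=h'(x)\exp\int_0^t\lambda(F_s,x)\,ds\quad\text{a.e.} \tag{5.1}$$

*The limit $\widehat Rh=\lim_{t\to\infty}e^{-t}F_t$ exists and satisfies $\widehat RF_t=e^t\widehat Rh$. The map $\widehat R$ is admissible, with density*

$$\widehat\lambda(h,x)=\exp\Big(-\int_0^\infty\big(1-\lambda(F_t,x)\big)\,dt\Big). \tag{5.2}$$

*Proof.* Each $RF_s$ is isotone, and adding an isotone function does not increase $\theta$. This gives the first two assertions.

The time derivative of $e^{-t}F_t$ is $e^{-t}(RF_t-F_t)$, whose norm is at most $e^{-t}\theta(h)$. So the limit exists and lies within $\theta(h)$ of $h$. It is isotone, because $\theta(e^{-t}F_t)\to0$. By Gronwall's inequality the distance between two trajectories grows at most by the factor $e^t$, so $\widehat R$ is norm reducing. The identity $\widehat RF_t=e^t\widehat Rh$ follows by a shift of time.

If $h$ is Lipschitz, the Picard iterates, and hence $F_t$, have Lipschitz constant at most $e^t\operatorname{Lip}h$. By Fubini's theorem,

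$$F_t'=h'+\int_0^t\lambda(F_s,\cdot)F_s'\,ds\quad\text{a.e.}$$

Gronwall's inequality in $L^1$ identifies the solution of this linear equation as (5.1). Dominated convergence then gives the density (5.2). ∎

Let $R_1=\widehat{R_0}$ and $S=\widehat{R_1}$, with densities $\lambda_1$ and $\lambda_2$ given by (5.2). Fix $f\in C^1[0,1]$. Since $Sf$ is isotone,

$$(Sf)'=\lambda_2(f,\cdot)\max(f',0)\quad\text{a.e.}$$

As $0\le\lambda_2\le1$, it suffices to prove that $\lambda_2(f,\cdot)$ is continuous at each $x_0$ with $f'(x_0)>0$.

Suppose first that $0<x_0<1$. Choose $I=[x_-,x_+]\subset(0,1)$ with $x_-<x_0<x_+$ and $f'>0$ on $I$. Put $\theta=\theta(f)$ and $Z=\{f'=0\}\cup\{0,1\}$. For $k\in\mathscr C$ and $x\in I$ define

$$J(k)=\min\{k(x_0)-k(x_-),\ k(x_+)-k(x_0)\},$$

$$m^+(k,x)=k(x)-\max_{[0,x_-]}k,\qquad m^-(k,x)=\min_{[x_+,1]}k-k(x).$$

Both $m^+$ and $m^-$ are nondecreasing along every trajectory.

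Let $G$ be the $R_1$-trajectory of $f$. In Steps 1 and 2 we fix $t$, write $h=G_t$, and let $F$ be the $R_0$-trajectory of $h$. By (5.1), $F_s'$ is a.e. equal to $f'$ times a factor which is at least $1$. Hence $F_s$ increases strictly on $I$, its local extrema lie in $Z$, and $J(F_s)\ge J(f)>0$. Also $\theta(F_s)\le\theta$.

For $x\in I$, the equality $F_s(x)=F_s^\uparrow(x)$ holds exactly when $m^+(F_s,x)\ge0$. The same is true of $F_s^\downarrow$ and $m^-$. Therefore (5.2) becomes

$$\lambda_1(h,x)=e^{-(T^+(x)+T^-(x))/2},\qquad T^\pm(x)=\inf\{s\ge0:m^\pm(F_s,x)\ge0\}\in[0,\infty]. \tag{5.3}$$

The functions $T^\pm$ are lower semicontinuous on $I$, since their sublevel sets are closed.

*Step 1. With $\kappa=\exp(-2(2\theta+1)/J(f))$ we have*

$$J(R_1h)\ge\kappa\,\lambda_1(h,x_0)^2. \tag{5.4}$$

We may assume that $T=T^+(x_0)+T^-(x_0)$ is finite. For $s\ge T$ we have $F_s^\uparrow(x_0)=F_s(x_0)=F_s^\downarrow(x_0)$, and consequently

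$$J(R_0F_s)\ge J(F_s)/2\ge J(f)/2.$$

Thus $J(F_s)\ge2\theta+1$ at time $s=T+2(2\theta+1)/J(f)$. The function $e^sR_1h=R_1F_s$ lies within $\theta$ of $F_s$. Hence $J(R_1h)\ge e^{-s}=\kappa e^{-T}$, which is (5.4).

*Step 2. If $\lambda_1(h,\cdot)$ is discontinuous at $x_0$, then $\lambda_1(h,x_0)>0$, and $h(y)=h(x_0)$ for some $y\in Z\setminus I$.*

By (5.3), $\lambda_1(h,\cdot)$ is nonnegative and upper semicontinuous, so it is continuous at its zeros. Hence $T^\pm(x_0)$ are finite, and one of the two functions is not upper semicontinuous at $x_0$. By symmetry we may suppose that it is $T^+$.

Put $s_1=T^+(x_0)$. If $m^+(F_s,x_0)$ were positive for all $s>s_1$, then $T^+$ would be upper semicontinuous at $x_0$. So $m^+(F_s,x_0)=0$ on some interval $[s_1,s_2]$ with $s_2>s_1$.

Let $y$ maximize $F_{s_2}$ on $[0,x_-]$. Then $y$ also maximizes it on $[0,x_0]$, so $y\in Z\setminus I$. The function $s\mapsto F_s(x_0)-F_s(y)$ is nondecreasing, nonnegative at $s_1$, and zero at $s_2$. Its derivative therefore vanishes at $s_2$. This means that $k=F_{s_2}$ satisfies

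$$k^\uparrow(y)=k^\uparrow(x_0),\qquad k^\downarrow(y)=k^\downarrow(x_0). \tag{5.5}$$

The first equality says that the maximum of $k$ over $[0,x_0]$ is attained in $[0,y]$. The second says that its minimum over $[y,1]$ is attained in $[x_0,1]$. Both properties survive the subtraction of an isotone function, so (5.5) holds for every $F_s$ with $s\le s_2$. Thus $F_s(x_0)-F_s(y)$ is constant on $[0,s_2]$, and $h(y)=h(x_0)$.

*Step 3. The set $B$ of times $t$ at which $\lambda_1(G_t,\cdot)$ is discontinuous at $x_0$ has measure zero.*

By Steps 1 and 2, each point of $B$ has as a neighborhood in $[0,\infty)$ a bounded interval $W$ on which $J(R_1G_t)\ge\eta$ for some $\eta>0$. For $y\notin I$, the time derivative of $G_t(x_0)-G_t(y)$ has constant sign and absolute value at least $\eta$ on $W$.

Let $t,t'\in B\cap W$, and let $y,y'$ be the corresponding points from Step 2. By (5.1),

$$\eta|t-t'|\le|G_{t'}(x_0)-G_{t'}(y)|=|G_{t'}(y')-G_{t'}(y)|\le e^{\sup W}\Big|\int_y^{y'}|f'|\Big| .$$

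We finish as in Sard's theorem. Divide $[0,1]$ into $n$ equal intervals, and let $Z_n$ be the union of those which meet $Z$. Group the times according to the interval containing their point $y$. This shows that $B\cap W$ has outer measure at most

$$\eta^{-1}e^{\sup W}\int_{Z_n}|f'|.$$

As $n\to\infty$ the integral tends to $\int_Z|f'|=0$. Countably many such $W$ cover $B$, so $B$ is null.

*Step 4. The function $\lambda_2(f,\cdot)$ is continuous at $x_0$.*

Put

$$\Gamma_t(x)=\int_0^t\big(1-\lambda_1(G_s,x)\big)\,ds,$$

so that $\lambda_2(f,\cdot)=e^{-\Gamma_\infty}$. By Step 3 and dominated convergence, $\Gamma_t$ is continuous at $x_0$ for each finite $t$. If $\Gamma_\infty(x_0)=\infty$, it follows that $\Gamma_\infty(x)\to\infty$ as $x\to x_0$, and we are done.

If $\Gamma_\infty(x_0)<\infty$, then $\int_0^\infty\lambda_1(G_s,x_0)^2\,ds=\infty$. By (5.4),

$$m^\pm(G_t,x_0)\ge m^\pm(f,x_0)+\kappa\int_0^t\lambda_1(G_s,x_0)^2\,ds\longrightarrow\infty .$$

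So at some time $t_1$ both $m^\pm(G_{t_1},\cdot)$ are positive on a neighborhood of $x_0$, and they stay positive there afterwards. By (5.3), $\lambda_1(G_t,\cdot)=1$ on this neighborhood for all $t\ge t_1$. There $\Gamma_\infty=\Gamma_{t_1}$, which is continuous at $x_0$.

It remains to consider the endpoints. If $x_0=0$, take $I=[0,x_+]$ and $J(k)=k(x_+)-k(0)$. Then $T^+\equiv0$ on $I$, and the four steps apply with $m^-$ and $T^-$ alone. The case $x_0=1$ is symmetric. This proves Theorem 4. ∎

## References

1. P. Bernard, Lasry–Lions regularization and a lemma of Ilmanen, *Rend. Semin. Mat. Univ. Padova* **124** (2010), 221–229.
2. H. Brézis, "Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert," North-Holland, Amsterdam, 1973.
3. A. Fathi and M. Zavidovique, Ilmanen's lemma on insertion of $C^{1,1}$ functions, *Rend. Semin. Mat. Univ. Padova* **124** (2010), 203–219.
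4. T. Ilmanen, The level-set flow on a manifold, *Proc. Sympos. Pure Math.* **54**, Part 1 (1993), 193–204.
5. F. Jiang and G. K. Luli, Optimal $C^{1,1}$ and quasi-optimal $C^2$ monotone interpolation with curvature control, arXiv:2605.14302 (2026).
6. V. Kryštof, Generalized versions of Ilmanen lemma: Insertion of $C^{1,\omega}$ or $C^{1,\omega}_{\rm loc}$ functions, *Comment. Math. Univ. Carolin.* **59** (2018), 223–231.
7. V. Kryštof, Further generalized versions of Ilmanen's lemma on insertion of $C^{1,\omega}$ or $C^{1,\omega}_{\rm loc}$ functions, *Comment. Math. Univ. Carolin.* **62** (2021), 445–455.
8. J. Schmid, Approximation, characterization, and continuity of multivariate monotonic regression functions, arXiv:2009.02317 (2020).
9. V. A. Ubhaya, Isotone optimization. I, *J. Approximation Theory* **12** (1974), 146–159.
10. V. A. Ubhaya, Isotone optimization. II, *J. Approximation Theory* **12** (1974), 315–331.
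11. V. A. Ubhaya, Lipschitz condition in minimum norm problems on bounded functions, *J. Approximation Theory* **45** (1985), 201–218.
12. Absolute Lipschitz retractions onto $C(K)$ for monotonically normal compact spaces, preprint, arXiv:2612.15848 (2026).
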